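# Latin Hypercube Quantile Estimation: Exact Error Order, Superefficiency and Limit Laws, with Application to Value at Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much Latin Hypercube Sampling improves quantile estimation for a simulation model with independent inputs and a continuous output distribution. On the probability scale, the mean squared error from $n\ge3$ runs is of order $\Delta/n+1/n^2$, where $\Delta$ is an explicit distance from the quantile event, or its complement, to a union of single-input events. The constants are *absolute*: they do not depend on the sample size, dimension, quantile level or model. When $n\Delta$ is large, we also obtain matching upper and lower large deviation exponents for tolerances up to a constant multiple of $\Delta$. For a fixed model, the Monte Carlo rate is beaten exactly when the quantile event depends on one input. We approximate the law of the estimator, uniformly in the dimension, both when $n\Delta\to\infty$ and when $n\Delta$ is bounded. The results explain an anomaly that Jin and Fu observed in a Value-at-Risk experiment.

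## 1 Introduction

Value-at-Risk (VaR) is a quantile of a loss distribution, and for complex portfolios it is estimated by simulation. A standard way to save runs is Latin Hypercube Sampling (LHS), due to McKay et al. (1979), which stratifies all inputs at once. A user of the method would like to know how much it will save, and which features of the model decide this.

Jin and Fu (2001) studied the question through the *coverage probability*, the probability that the estimate lies within a given tolerance of the quantile. They showed that negative dependence preserves the exponential bounds of independent sampling, and that LHS has error of order $1/n$ for a monotone model with one input. They left open the size of the improvement with several inputs. Their experiments also contain a puzzle. In a VaR model with two inputs, LHS barely reduced the standard error at levels 0.01 and 0.99, yet at the median it reduced it by a factor of up to one hundred. They listed the explanation of the median results as unfinished work.

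The related literature mostly fixes the model and lets $n$ grow. Stein (1987) identified the asymptotic variance of an LHS average with the variance of the non-additive part of the integrand, and Owen (1997) gave a finite-sample variance bound. Owen (1992) and Loh (1996) proved normal approximations. Avramidis and Wilson (1998) and Dong and Nakayama (2017) treated quantiles, and Hakimi (2025) treated Z-estimators. These limit theorems do not give the rate or the law when the asymptotic variance vanishes, which is where LHS does best. Drew and Homem-de-Mello (2005) obtained large deviation results under structural assumptions such as separability or monotonicity.

We now describe the setting. After inverting the input distributions, the output is $Y=h(U)$, where $U$ is uniform on $[0,1]^d$ and $h$ is measurable. We assume throughout that the c.d.f. $F$ of $Y$ is continuous. Let $\xi_r=F^{-1}(r)$, $0<r<1$, and let $\widehat\xi$ be the $\lceil nr\rceil$th smallest output from an LHS of size $n$. This is the ordinary LHS estimator, not the product-grid estimator that Jin and Fu also propose. Its error on the probability scale is
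$$\mathcal E=F(\widehat\xi)-r .$$
Under independent sampling, $E\mathcal E^2$ is of order $r(1-r)/n+1/n^2$.

An event is a *series event* if it occurs as soon as some input enters its own critical set. Definition 2.1 introduces a number $\Delta\le\min(r,1-r)$. It measures how far $\{Y\le\xi_r\}$, or its complement, is from a series event whose causes rarely occur together. Our contributions are the following.

- **Exact order.** For all $n\ge3$, $d$, $r$ and $h$, the mean squared error $E\mathcal E^2$ is within absolute constant factors of $\Delta/n+1/n^2$. If $n\Delta$ exceeds an absolute constant and $t$ is at most a small multiple of $\Delta$, the probability of an error larger than $t$ is bounded above and below by expressions of the form $C\exp(-cnt^2/\Delta)$ (Theorem 3.1).

- **Superefficiency.** For a fixed model and level, $\mathcal E=o_P(n^{-1/2})$ if and only if $\{Y\le\xi_r\}$ depends on one input. The rate is $1/n$ if and only if, in addition, that input must lie in a finite union of intervals (Corollary 3.1).

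- **Limit laws.** The model, level and dimension may all vary with $n$. The estimator is asymptotically normal if $n\Delta\to\infty$. If $n\Delta$ is bounded, which includes extreme quantiles, its law is given asymptotically by explicit sums of independent integer variables (Theorem 4.1). Under a differentiability condition, a fixed model with rate $1/n$ has a perturbed-lattice limit along subsequences (Theorem 4.2).

Section 2 collects the tools. Section 3 contains the large deviation bounds, and Section 4 the limit laws. Section 5 returns to VaR, and Section 6 concludes. Three proofs are deferred to the appendix.

## 2 Preliminary Results

Throughout, $n\ge3$, and $c,C$ are positive absolute constants that may change from line to line. For a function $f$ on the cube, $Ef$ is its integral and $\|f\|$ its $L^2$ norm. The measure of a set $A$ is $|A|$.

### 2.1 Latin Hypercube Sampling

The *strata* are the intervals $I_a=((a-1)/n,a/n]$, and the *slab* $(j,a)$ is $\{u:u_j\in I_a\}$. The sample points $X_1,\dots,X_n$ have coordinates
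$$X_{ij}=\frac{\pi_j(i)-U^*_{ij}}{n},$$
where the $\pi_j$ are uniform permutations, the $U^*_{ij}$ are uniform on $[0,1)$, and all are independent. The points are exchangeable and uniformly distributed, and every slab contains exactly one of them. Let $N(A)$ be the number of points in $A$.

Split $L^2[0,1]$ into three orthogonal subspaces:

- $H_0$, the constants;
- $H_1$, the mean-zero functions that are constant on each stratum;
- $H_2$, the functions with mean zero on each stratum.

Let $f^{\alpha,\beta}$ be the projection of $f$ on the sum of the tensor products having $\alpha$ factors $H_1$ and $\beta$ factors $H_2$. The components $(0,0)$ and $(1,0)$ make up the *additive step functions* $\sum_jL_j(u_j)$, with each $L_j$ constant on strata. LHS integrates these exactly. Let $\sigma_n(f)$ be the $L^2$ distance from $f$ to the additive step functions, and write $\sigma_n(A)=\sigma_n(1_A)$.

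Put $f_{ja}=E[f(U)\mid U_j\in I_a]-Ef$. Then
$$\sum_af_{ja}=0,\qquad\sum_{j,a}|f_{ja}|^2=n\|f^{1,0}\|^2\le n\|f-Ef\|^2.\tag{1}$$

We will often partition the points into *blocks*. Let $\mathcal G$ be the $\sigma$-field that records, for each block and coordinate, the set of strata occupied by that block. Given $\mathcal G$, the blocks are independent, and each point is uniform on the product of the unions of its block's strata.

**Lemma 2.1:** Let $\rho=-1/(n-1)$, and let $f\in L^2$ be real or complex.

(a) $E\big[f(X_1)\overline{f(X_2)}\big]=\sum_\alpha\rho^\alpha\|f^{\alpha,0}\|^2$.

(b) If $X_1$ lies in a block of size $m$, then
$$E\big|E[f(X_1)\mid\mathcal G]\big|^2=\sum_\alpha\theta^\alpha\|f^{\alpha,0}\|^2,\qquad\theta=\frac{1+(m-1)\rho}{m}\in\Big[0,\frac1m\Big].$$

(c) $\frac34n\sigma_n^2(f)\le\operatorname{Var}\sum_if(X_i)\le\frac32n\sigma_n^2(f)$.

**Proof:** In one coordinate, the operator $\phi\mapsto E[\phi(X_{2j})\mid X_{1j}]$ has eigenvalues $1,\rho,0$ on $H_0,H_1,H_2$. Taking tensor products gives (a).

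For (b), replace $X_2$ by a copy of $X_1$ that is conditionally independent of it given $\mathcal G$. The eigenvalues become $1,\theta,0$.

By (a), the weight of $\|f^{\alpha,\beta}\|^2$ in the variance is $n$ if $\beta\ge1$, and $n(1-\rho^{\alpha-1})$ if $\beta=0$ and $\alpha\ge1$. This gives (c). □

Parts (a) and (c) are the familiar variance calculation for LHS; see Owen (1997).

### 2.2 Series Events

**Definition 2.1:** For an event $A$, let
$$\Delta_n(A)=\min\Big\{\,\Big|A'\,\triangle\,\bigcup_j\{u:u_j\in B_j\}\Big|+\sum_{i\ne j}|B_i||B_j|\,\Big\},\tag{2}$$
where $A'$ is either $A$ or $A^c$, and $B_1,\dots,B_d$ range over unions of strata, possibly empty.

The first term is the distance to a series event. The second penalizes simultaneous causes. Clearly
$$\Delta_n(A)\le\min(|A|,1-|A|),\qquad|\Delta_n(A)-\Delta_n(\tilde A)|\le|A\triangle\tilde A|.\tag{3}$$

Given $A'$ and the $B_j$, put
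$$S(u)=\sum_j1_{B_j}(u_j),\qquad g=1_{A'}-S .$$
The expression in (2) is the integral of $1\{1_{A'}\ne1_{\{S\ge1\}}\}+S(S-1)$. Checking the cases $S\le1$ and $S\ge2$ shows that it is within a factor 2 of $Eg^2$.

When $S$ and $g$ are formed from a minimizer in (2), we have
$$N(A')=nES+\sum_ig(X_i),\qquad Eg^2\le2\Delta_n(A),\qquad E\big[g^2e^{|g|}\big]\le C\Delta_n(A).\tag{4}$$
To check the last bound, let $b=\sum_j|B_j|$. Then $b^2-b\le\sum_{i\ne j}|B_i||B_j|\le\frac12$, so $b\le2$. On $\{S\le1\}$ we have $|g|\le1$. On $\{S\ge2\}$ we have $g^2e^{|g|}\le2S(S-1)e^S$, and by independence
$$E\big[S(S-1)e^S\big]\le e^{2+(e-1)b}\sum_{i\ne j}|B_i||B_j| .$$

**Lemma 2.2:** For every $n$, $d$ and $A$,
$$\frac{\Delta_n(A)}{2000}\le\sigma_n^2(A)\le2\Delta_n(A).$$

**Proof:** See Appendix.

This is a form of the theorem of Friedgut, Kalai and Naor (2002) that a nearly linear Boolean function is close to a function of one variable. Jendrej et al. (2015) and Rubinstein and Safra (2015) extended that theorem to sums of general independent variables. Unions of single-variable events appear in the versions of Filmus (2016, 2021). We prove the form we need: it is two-sided, respects the strata, and remains sharp for rare events.

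### 2.3 Auxiliary Inequalities

The next inequality is due to Carlen, Lieb and Loss (2006) for one permutation and blocks of size one. Barthe et al. (2011) extended it to blocks. The appendix recalls the semigroup argument and applies it to each coordinate.

**Lemma 2.3:** If $\Phi_1,\dots,\Phi_k$ are non-negative functions of disjoint blocks of sample points, then
$$E\prod_i\Phi_i\le\prod_i\big(E\Phi_i^2\big)^{1/2}.$$

We also use the classical lower bound of Kolmogorov and Feller; see Feller (1943).

**Lemma 2.4:** There is an absolute constant $c_0>0$ with the following property. If $W$ is a sum of independent variables with values in $[0,2]$ and has variance $s^2\ge1/c_0$, then
$$P[W-EW>y]\ge c_0\exp\Big(-\frac{y^2}{c_0s^2}\Big)\qquad\text{for }0\le y\le c_0s^2 .$$

## 3 Large Deviation Results for Quantiles

Let $A_s=\{u:F(h(u))\le s\}$. Since $F$ is continuous, $|A_s|=s$, and $A_s$ equals $\{h\le\xi_s\}$ up to a null set. The variable $F(\widehat\xi)$ has no atoms, and
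$$\{F(\widehat\xi)\le s\}=\{N(A_s)\ge nr\}.\tag{5}$$

### 3.1 Arbitrary Models and Sample Sizes

**Theorem 3.1:** There are absolute constants $c,C>0$ such that the following holds for all $n\ge3$, $d\ge1$, $r\in(0,1)$ and measurable $h$ with continuous $F$. Let $\Delta=\Delta_n(A_r)$.

(a) For every $t>0$,
$$P[|\mathcal E|>t]\le4\exp\Big(-\frac{c\,nt^2}{\Delta+t}\Big).$$

(b) If $n\Delta\ge C$ and $0<t\le c\Delta$, then
$$\min\big\{P[\mathcal E>t],\,P[\mathcal E<-t]\big\}\ge c\exp\Big(-\frac{C\,nt^2}{\Delta}\Big).$$

(c) The mean squared error satisfies
$$c\Big(\frac\Delta n+\frac1{n^2}\Big)\le E\mathcal E^2\le C\Big(\frac\Delta n+\frac1{n^2}\Big).$$

The gain in mean squared error over independent sampling is therefore of order
$$\frac{r(1-r)+1/n}{\Delta+1/n}.$$
For a tolerance $\varepsilon$ on the scale of $Y$, use $t=F(\xi_r+\varepsilon)-r$ for the upper tail and $t=r-F(\xi_r-\varepsilon)$ for the lower tail.

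We first prove the corresponding statement for counts.

**Lemma 3.1:** Let $A$ be any event, $N=N(A)$ and $v=n\Delta_n(A)$. For $x>0$,
$$P\big[\,|N-n|A||\ge x\,\big]\le2\exp\Big(-\frac{cx^2}{v+x}\Big).\tag{6}$$
If $v\ge C$ and $0\le x\le cv$, then each of the events $\{N-n|A|>x\}$ and $\{N-n|A|<-x\}$ has probability at least $c\exp(-Cx^2/v)$.

**Proof:** *Upper bound.* The statement is unchanged by taking complements, so suppose $A'=A$ in (4). For $|\lambda|\le\frac12$,
$$Ee^{2\lambda g}\le1+2\lambda Eg+2\lambda^2E\big[g^2e^{|g|}\big]\le\exp\big(2\lambda Eg+C\lambda^2\Delta_n(A)\big).$$
Lemma 2.3 with blocks of size one gives
$$Ee^{\lambda(N-n|A|)}\le\big(Ee^{2\lambda(g-Eg)}\big)^{n/2}\le e^{C\lambda^2v}.$$
Markov's inequality with $|\lambda|=\min\{\frac12,x/(2Cv)\}$ yields (6).

*Lower bound.* Group the points into $k=\lfloor n/2\rfloor$ pairs, with a further block of size one if $n$ is odd. Restriction to such pairs is a standard device for random permutations, used for example by Filmus (2021). Let $T_i$ be the number of points of pair $i$ that lie in $A$, and put
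$$V_i=\operatorname{Var}(T_i\mid\mathcal G)\in[0,1],\qquad V=\sum_iV_i .$$
Given $\mathcal G$, the count $N$ is a sum of independent variables in $[0,2]$ with variance at least $V$.

Let $f=1_A$ and $\sigma^2=\sigma_n^2(A)$. We have
$$EV_1=ET_1^2-4E\big(E[f(X_1)\mid\mathcal G]\big)^2 .$$
By Lemma 2.1(a),(b), the weight of $\|f^{\alpha,\beta}\|^2$ in this expression is 2 if $\beta\ge1$. If $\beta=0$, the weight is
$$2+2\rho^\alpha-4\Big(\frac{1+\rho}2\Big)^\alpha .$$
This is 0 for $\alpha\le1$. It is $(1-\rho)^2\ge1$ for $\alpha=2$, and at least $2-\frac14-\frac12$ for $\alpha\ge3$. Hence $EV_1\ge\sigma^2$.

Each $V_i$ is a function of pair $i$ alone. We apply Lemma 2.3, the inequality $e^{-2y}\le1-0.86y$ on $[0,1]$, and $k\ge n/3$, to get
$$Ee^{-V}\le\big(Ee^{-2V_1}\big)^{k/2}\le e^{-n\sigma^2/8}.$$
Thus $P[V\le n\sigma^2/16]\le e^{-n\sigma^2/16}$. By Lemma 2.1(c) and Chebyshev's inequality,
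$$\big|E[N\mid\mathcal G]-n|A|\big|\le3\sqrt n\,\sigma\tag{7}$$
with probability at least $\frac56$.

By Lemma 2.2, $n\sigma^2$ is within constant factors of $v$. So for $v\ge C$, with probability at least $\frac23$, both (7) and $V>n\sigma^2/16$ hold. On that event, apply Lemma 2.4 conditionally with $y=x+3\sqrt n\,\sigma$. Its hypotheses hold when $v\ge C$ and $x\le cv$, and it gives the bound for the upper tail. For the lower tail, use $A^c$. □

**Proof of Theorem 3.1:** By (5),
$$P[\mathcal E>t]=P\big[N(A_{r+t})-n(r+t)<-nt\big],$$
$$P[\mathcal E<-t]=P\big[N(A_{r-t})-n(r-t)\ge nt\big].$$
Here a probability is zero if the level $r\pm t$ falls outside $(0,1)$. By (3), $\Delta_n(A_{r\pm t})$ lies between $\Delta-t$ and $\Delta+t$, and $r\pm t\in(0,1)$ when $t<\Delta$. Parts (a) and (b) now follow from Lemma 3.1.

Integrating (a) gives the upper bound in (c). Each $F(h(X_i))$ is uniform, so a union bound gives $P[|\mathcal E|\le1/(4n)]\le\frac12$. Hence $E\mathcal E^2\ge c/n^2$, which suffices when $n\Delta$ is below any fixed constant. For larger $n\Delta$, use (b) with $t=\sqrt{\Delta/n}$. □

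### 3.2 A Fixed Model

**Corollary 3.1:** Fix $d$, $r$ and $h$, with $F$ continuous, and let $n\to\infty$.

(a) $\mathcal E=o_P(n^{-1/2})$ if and only if, up to a null set, $A_r=\{u:u_j\in B\}$ for some $j$ and some measurable $B$.

(b) $\mathcal E=O_P(1/n)$ if and only if this holds with $B$ a finite union of intervals.

If $F$ has a finite positive derivative at $\xi_r$, the same statements hold for $\widehat\xi-\xi_r$.

**Proof:** Use Theorem 3.1(c), and Theorem 3.1(b) with $t=\sqrt{\Delta/n}$. They show that the first rate is equivalent to $\Delta_n(A_r)\to0$, and the second to boundedness of $n\Delta_n(A_r)$.

(a) If $\Delta_n(A_r)\to0$, the second largest $|B_j|$ in (2) tends to zero. Along a subsequence, $A_r$ is then a limit in measure of events depending on one fixed input, so it is such an event.

Conversely, let $A_r=\{u_j\in B\}$ and $b_a=n|B\cap I_a|$. Then
$$n\sigma_n^2(A_r)=Q_n,\qquad Q_n=\sum_ab_a(1-b_a).$$
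Since the stratum averages of $1_B$ converge to $1_B$ in $L^2$, we have $Q_n=o(n)$. Lemma 2.2 completes the proof of (a).

(b) For a finite union of intervals, $Q_n$ is bounded. Conversely, suppose $Q_n\le K$ for all $n$. Note that $Q_n$ is $n^2$ times the integral of $|1_B(x)-1_B(y)|$ over the pairs $x<y$ lying in a common stratum.

Fix $\eta>0$. For $x\in[\eta,1-\eta]$, the average of $\cos2\pi nx$ over $m\le n<2m$ tends to zero uniformly as $m\to\infty$. So for large $m$, at least a third of these $n$ put $nx$ at distance more than $1/10$ from the integers. For such $n$ and $0<s<1/(20m)$, the points $x$ and $x+s$ share a stratum. Averaging $Q_n$ over $m\le n<2m$ therefore gives
$$m^2\int_0^{1/(20m)}\!\!\int_\eta^{1-\eta}|1_B(x+s)-1_B(x)|\,dx\,ds\le3K .$$
Hence there are arbitrarily small $s$ for which the inner integral is at most $2400Ks$. It follows that $1_B$ has essential variation at most $2400K$ on $(\eta,1-\eta)$. As $\eta$ is arbitrary, $B$ is a finite union of intervals up to a null set.

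The last assertion follows from $\mathcal E=(F'(\xi_r)+o_P(1))(\widehat\xi-\xi_r)$. □

## 4 Limit Laws

The main tool says that, for a function close to 1, the expected product over the sample is determined by its mean and its slab averages, up to an error that is uniform in the dimension.

**Lemma 4.1:** Let $w$ be a bounded complex function on $[0,1]^d$ with $n\|w\|^2\le K$ and $n|Ew|\le K$. Then
$$\Big|\,E\prod_{i=1}^n\big(1+w(X_i)\big)-e^{nEw}\prod_{j,a}(1+w_{ja})\,\Big|\le\frac{C_K}{\sqrt n},$$
where $C_K$ depends only on $K$.

**Proof:** See Appendix.

We now define the approximating law. Suppose the minimum in (2) is attained with $A'=A$; otherwise work with $N(A^c)=n-N(A)$. Let $S$ and $g$ be as in (4). Call the slab $(j,a)$ *heavy* if
$$P[g(U)\ne0\mid U_j\in I_a]>n^{-1/5},$$
and *light* otherwise. Put
$$N^*=nES+\sum_{(j,a)\text{ heavy}}\zeta_{ja}+\Pi ,$$
where the summands are independent and have the following laws.

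- $\zeta_{ja}$ has the law of $g(U)$ given $U_j\in I_a$.
- $\Pi$ is the sum of $g$ over those points of a Poisson process of intensity $n$ on the cube that lie in no heavy slab.

**Theorem 4.1:** Let $n\to\infty$, with $d$ and $A$ depending arbitrarily on $n$.

(a) If $n\Delta_n(A)\to\infty$, then $(N(A)-n|A|)/(\sqrt n\,\sigma_n(A))$ converges in law to $N(0,1)$.

(b) If $n\Delta_n(A)$ is bounded, the total variation distance between $N(A)$ and $N^*$ tends to zero.

For $d=2$, the count is a sum of randomly selected indicators, for which Poisson approximation is classical; see Barbour et al. (1992, Chapter 4).

**Proof:** (a) We may suppose $A'=A$. Let $v=n\sigma_n^2(A)$, fix a real $s$, and put
$$t=s/\sqrt v,\qquad\tilde g=g-Eg,\qquad w=e^{it\tilde g}-1 .$$
By (4) and Lemma 2.2, $nE|\tilde g|^k\le Cv$ for $k=2,3,4$. So Lemma 4.1 applies with $K$ depending only on $s$, and
$$nEw=-\tfrac12nt^2E\tilde g^2+o(1).$$
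By (1),
$$\sum_{j,a}|w_{ja}-itg_{ja}|^2\le n\|w-it\tilde g\|^2\le Cvt^4\to0 .$$
Also $|g_{ja}|\le2$, so $\max|w_{ja}|\to0$. Since $\sum w_{ja}=0$ and $\sum|w_{ja}|^2$ is bounded,
$$\sum_{j,a}\log(1+w_{ja})=\tfrac12t^2\sum_{j,a}g_{ja}^2+o(1).$$
Finally, $nE\tilde g^2-\sum g_{ja}^2=n\sigma_n^2(g)=v$. Thus $Ee^{it(N(A)-n|A|)}\to e^{-s^2/2}$.

(b) Implied constants below depend only on the bound for $n\Delta_n(A)$. Let $D=\{g\ne0\}$, so that $|D|=O(1/n)$ by (4). Let $\tau=n^{-1/5}$, and let $J$ be the set of heavy slabs. Applying (1) to $1_D$ gives $|J|=O(\tau^{-2})$.

Fix a complex $z$ with $|z|=1$, and put $w=z^g-1$ and $\mu=Ew$. Then $|w|\le2\cdot1_D$ and $\mu=O(1/n)$. By Lemma 4.1 and (1),
$$Ez^{N(A)-nES}=e^{n\mu}\prod_{j,a}(1+w_{ja})e^{-w_{ja}}+O(n^{-1/2}).\tag{8}$$

*Light slabs.* On these, $|w_{ja}|\le3\tau$ for large $n$. We use the Hölder argument behind the level-one inequality (O'Donnell 2014). Let
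$$s^2=\frac1n\sum_{\text{light}}|w_{ja}|^2,$$
which is $O(1/n)$ by (1). Let $\phi_j(u_j)$ equal $\overline{w_{ja}}$ on the light slabs $(j,a)$ and zero on the heavy ones. Put $Z=\sum_j(\phi_j-E\phi_j)$. Then $E[wZ]=s^2$, and by independence of the coordinates
$$E|Z|^4\le3s^4+36\tau^2s^2=O(n^{-2}+\tau^2n^{-1}).$$
Hölder's inequality gives
$$ns^2\le2n|D|^{3/4}\big(E|Z|^4\big)^{1/4}=O(n^{-1/4}+\tau^{1/2})\to0 .$$
So the product of the light factors in (8) tends to 1.

*Heavy slabs.* Here $1+w_{ja}=Ez^{\zeta_{ja}}-\mu$, and $|J||\mu|\to0$. Therefore
$$\prod_J(1+w_{ja})=\prod_JEz^{\zeta_{ja}}+o(1).$$
Let $\nu(u)$ be the number of heavy slabs containing $u$. Slabs of one coordinate are disjoint, and slabs of different coordinates are independent, so
$$nE[\nu(\nu-1)]\le|J|^2/n=O(n^{-1/5}).$$
It follows that
$$n\mu-\sum_Jw_{ja}=nE[w(1-\nu)]+|J|\mu=nE\big[w1_{\{\nu=0\}}\big]+o(1).$$
The exponential of the last main term is $Ez^\Pi$, which has modulus at most 1.

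We have shown that $Ez^{N(A)}-Ez^{N^*}\to0$ uniformly on $|z|=1$. By Fourier inversion, the point probabilities of the two laws differ by $o(1)$ uniformly. The variance of $N(A)$ is bounded, by Lemmas 2.1 and 2.2. Chebyshev's inequality then gives convergence in total variation. □

**Remark:** Through (5), the theorem describes the quantile estimator, with $d$, $h$ and $r$ allowed to vary with $n$.

If $n\Delta_n(A_r)\to\infty$, then
$$\sqrt n\,\mathcal E/\sigma_n(A_r)\Rightarrow N(0,1).$$
Indeed, for $t=x\sigma_n(A_r)/\sqrt n$ we have $|\sigma_n(A_{r+t})-\sigma_n(A_r)|\le\sqrt{|t|}=o(\sigma_n(A_r))$, so part (a) applies to $A_{r+t}$.

If $n\Delta_n(A_r)$ is bounded, then by (3) part (b) applies to $A_{r+x/n}$ for each fixed $x$. It determines $P[n\mathcal E\le x]$ up to $o(1)$. This case includes all extreme levels, for which $n\min(r,1-r)$ is bounded.

For a fixed model, the limit can be written down directly. Write $u=(u_1,u')$ and make the following assumptions.

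(A1) Up to a null set, $A_r=\{u_1\in B\}$, where $B$ is a finite union of non-degenerate intervals with boundary points $t_1,\dots,t_m$ in $(0,1)$.

(A2) For each $l$ and almost every $u'$, we have $h(t_l+s,u')=\xi_r+s\,a_l(u')+o(s)$ as $s\to0$, with $a_l(u')\ne0$.

(A3) $F'(\xi_r)$ exists and equals $\sum_lE|a_l|^{-1}<\infty$.

Assumption (A3) says that the hyperplanes $u_1=t_l$ account for all of the density at $\xi_r$.

Let $B_n$ be $B$ with each $t_l$ moved to $\lfloor nt_l\rfloor/n$. For an integer $i$, let $\beta_{li}$ be 1 if the stratum $I_{\lfloor nt_l\rfloor+i+1}$ lies in $B_n$, and 0 otherwise. For large $n$ this does not depend on $n$.

**Theorem 4.2:** Assume (A1)–(A3). Let $n\to\infty$ along a sequence on which $nt_l-\lfloor nt_l\rfloor\to\theta_l$ for each $l$, and on which the integer $\lceil nr\rceil-n|B_n|$ equals a constant $\kappa$. Define
$$Z_{li}=(i+V_{li}-\theta_l)\,a_l(U'_{li}),\qquad M(x)=\sum_{l=1}^m\sum_{i\in\mathbb Z}\big(1\{Z_{li}\le x\}-\beta_{li}\big),$$
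where the $V_{li}\in[0,1]$ and $U'_{li}\in[0,1]^{d-1}$ are independent and uniform. Then, for every $x$,
$$P\big[n(\widehat\xi-\xi_r)\le x\big]\to P[M(x)\ge\kappa].$$

Every sequence of sample sizes has a subsequence of this kind.

**Proof:** The event on the left is
$$\sum_p\big(1\{h(X_p)\le\xi_r+x/n\}-1\{X_{p1}\in B_n\}\big)\ge\kappa .$$
Fix $L\ge1$, and call a sample point *near* if its first coordinate lies in a stratum $I_{\lfloor nt_l\rfloor+i+1}$ with $|i|\le L$. There are boundedly many near points, and $d$ is fixed. So their other coordinates converge in total variation to independent uniform vectors. By (A2), their values of $n(h-\xi_r)$ converge jointly in law to the $Z_{li}$, which have continuous distributions.

Almost surely, any other point contributes to the sum only if $n(h-\xi_r)$ lies between 0 and $x$. The expected total number of points with this property tends to $|x|F'(\xi_r)$. The expected number of near points with it tends to
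$$\sum_l\sum_{|i|\le L}P[Z_{li}\text{ lies between }0\text{ and }x].$$
As $L\to\infty$, this increases to $|x|\sum_lE|a_l|^{-1}$, which equals $|x|F'(\xi_r)$ by (A3).

Hence the points that are not near contribute with vanishing probability, as $n\to\infty$ and then $L\to\infty$. The same calculation shows that $M(x)$ has only finitely many non-zero terms almost surely. □

## 5 Application: Value-at-Risk Estimation

Jin and Fu simulate the one-day loss of a lognormal asset by the Box–Muller method:
$$Y=S_0-S_0\exp\big(a+bR\cos2\pi U_2\big),\qquad R=\sqrt{-2\ln U_1}.$$
Their parameters give $S_0=1000$, $a=0.00072$ and $b=0.2/\sqrt{250}$.

For $r\ne\frac12$, the event $A_r$ depends on both inputs. By Theorem 3.1 and Corollary 3.1, LHS cannot improve on the rate $n^{-1/2}$ there. At the median, however,
$$A_{1/2}=\{\cos2\pi U_2\ge0\}=\big\{U_2\in[0,\tfrac14]\cup[\tfrac34,1]\big\},$$
so the rate is $1/n$.

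Theorem 4.2 applies with $U_2$ as the distinguished input. The slopes at $\frac14$ and $\frac34$ are $\pm\gamma R$, where $\gamma=2\pi S_0be^a\approx79.53$. Since $E[1/R]=\sqrt{\pi/2}$,
$$\frac{2E[1/R]}{\gamma}=\frac1{\sqrt{2\pi}\,S_0be^a}=F'(\xi_{1/2}),$$
which verifies (A3).

When 4 divides $n$, we have $\theta_1=\theta_2=\kappa=0$ and $M(0)=0$. Then, for $x>0$, $M(-\gamma x)\ge0$ exactly when no $Z_{li}$ lies in $(-\gamma x,0]$. Using $P[R>y]=e^{-y^2/2}$, we obtain
$$P\big[n(\xi_{1/2}-\widehat\xi)\ge\gamma x\big]\to\prod_{i=0}^\infty\Big(\int_i^{i+1}e^{-x^2/(2s^2)}\,ds\Big)^2 .\tag{9}$$
The limiting error is one-sided, and in particular not normal.

Jin and Fu use the tolerance $0.01|\xi_{1/2}|\approx0.0072$. Table 1 compares the coverage given by (9) with the values in their Table 5. No parameter has been fitted.

| Number of runs | 2,500 | 10,000 | 40,000 |
|---|---|---|---|
| Limit law (9) | 0.48 | 0.97 | 1.00 |
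| LHS, as reported | 0.51 | 0.99 | 1 |
| Independent sampling, as reported | 0.01 | 0.02 | 0.01 |

Table 1: Coverage probability at the median.

The quantity $\Delta$ also indicates which VaR problems benefit from LHS.

**Example:** Let $Y$ be a sum of $d\ge2$ i.i.d. losses with a continuous distribution, each generated by inversion. Keep $d$ fixed, and let $p=1-r\to0$ with $np\to\infty$.

Suppose first that the losses are non-negative and subexponential. Then $\{Y>\xi_r\}$ differs by probability $o(p)$ from the event that some single loss exceeds $\xi_r$. Rounding the critical sets to strata costs $O(d/n)$, so $\Delta=o(p)$. By Theorem 3.1(c), the gain from LHS tends to infinity.

Suppose instead that the losses are normal. The second moment of each main effect of $1\{Y>\xi_r\}$ is the probability that two copies of $Y$ with correlation $1/d$ both exceed $\xi_r$. This is $o(p)$. Hence $\sigma_n^2(A_r)\sim p$, and LHS has the same asymptotic variance as independent sampling. □

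## 6 Conclusions

For independent inputs and a continuous output distribution, one number governs the accuracy of the LHS quantile estimator, up to absolute constants, at every sample size and in every dimension. LHS gives a large gain precisely when the quantile event, or its complement, is nearly a union of single-input causes that rarely coincide, and the sample is large enough to resolve them. The $1/n$ rate known for one input persists with several inputs only when one of them decides the event. This is what happens at the median in the experiment of Jin and Fu.

We have not optimized the constants. The lower large deviation bound is restricted to tolerances of order at most $\Delta$, and some restriction is necessary, since for a monotone model with one input an error above $1/n$ is impossible. It would be interesting to find the analogue of $\Delta$ for orthogonal array designs, and for LHS combined with importance sampling.

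## 7 Appendix

**Proof of Lemma 2.2:** The upper bound follows from (4), since $S$ is an additive step function.

For the lower bound, let $f=1_A$ and $\varepsilon=\sigma_n^2(A)$. If $\varepsilon>1/4000$, then $\Delta_n(A)\le\frac12\le2000\varepsilon$. So suppose $\varepsilon\le1/4000$, and let $L=\sum_jL_j(u_j)$ be an additive step function with $\|f-L\|^2=\varepsilon$.

*Step 1: rounding to integers.* Let $\varphi_j=Ee^{2\pi iL_j}$. Since $f$ is integer valued,
$$\prod_j|\varphi_j|\ge E\cos2\pi(L-f)\ge1-20\varepsilon .$$
Therefore $\sum_j(1-|\varphi_j|)\le-\log(1-20\varepsilon)\le24\varepsilon$.

Choose $c_j$ with $\varphi_j=|\varphi_j|e^{2\pi ic_j}$. Write $L_j=c_j+Z_j+e_j$, where $Z_j$ is an integer-valued step function and $|e_j|\le\frac12$. Then
$$1-|\varphi_j|=E(1-\cos2\pi e_j)\ge8Ee_j^2,$$
so $\sum_jEe_j^2\le3\varepsilon$. By independence of the $e_j$,
$$\operatorname{Var}\Big(f-\sum_jZ_j\Big)\le(1+\sqrt3)^2\varepsilon\le7.5\,\varepsilon .$$
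The mean of an integer variable is within one standard deviation of an integer. Hence there is an integer $m$ such that $Z=m+\sum_jZ_j$ satisfies
$$\eta:=\|f-Z\|^2\le15\varepsilon .$$

*Step 2: reducing to indicators.* Shift each $Z_j$ by an integer, adjusting $m$, so that 0 is its most likely value. Comparison with an independent copy gives $P[Z_j\ne0]\le2\operatorname{Var}Z_j$. Also
$$\operatorname{Var}Z\le(\tfrac12+\sqrt\eta)^2\le\tfrac13 .$$
So $\sum_jP[Z_j\ne0]\le\frac23$, and all the $Z_j$ vanish together with probability at least $\frac13$. Since $\eta<\frac13$, this forces $m\in\{0,1\}$. Replacing $(f,Z)$ by $(1-f,1-Z)$ if necessary, we may assume $m=0$.

Let $B_j=\{Z_j\ge1\}$, a union of strata, and let $D_j=Z_j-1_{B_j}$. Then $|D_j|$ is the distance from $Z_j$ to $\{0,1\}$. On the event that $Z_j$ is the only non-zero summand, $|f-Z|\ge|D_j|$. These events are disjoint, so independence gives $\frac13\sum_jED_j^2\le\eta$. As the $D_j$ are independent and integer valued,
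$$E\Big(\sum_jD_j\Big)^2\le\sum_jED_j^2+\Big(\sum_jE|D_j|\Big)^2\le3\eta+9\eta^2\le4\eta .$$
Thus $\|f-\sum_j1_{B_j}\|^2\le9\eta$, and $\Delta_n(A)\le18\eta\le270\varepsilon$. □

**Proof of Lemma 2.3:** Averaging each $\Phi_i$ over the variables $U^*$ leaves the left side unchanged and does not increase the right side. We may therefore assume that the $\Phi_i$ depend only on the permutations and, by continuity, that they are positive. It suffices to treat one permutation $\pi$. The general case follows by integrating out $\pi_1,\dots,\pi_d$ in turn.

Let $P_t$ be the semigroup with generator $\phi\mapsto\sum_\tau(\phi(\pi\tau)-\phi(\pi))$, where $\tau$ runs over all transpositions. The generator is unchanged if $\pi\tau$ is replaced by $\tau\pi$. Hence $P_t$ preserves the functions that depend only on the restriction of $\pi$ to a given block.

Put $\Psi_i=(P_t\Phi_i^2)^{1/2}$ and $R_{i\tau}=\Psi_i(\pi\tau)/\Psi_i(\pi)$. Then
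$$\frac d{dt}\prod_i\Psi_i=\prod_i\Psi_i\cdot\sum_\tau\sum_i\frac{R_{i\tau}^2-1}2 .$$
A transposition meets at most two blocks, so at most two of the $R_{i\tau}$ differ from 1. By the arithmetic–geometric mean inequality, the inner sum is at least $\prod_iR_{i\tau}-1$. Consequently
$$\frac d{dt}E\prod_i\Psi_i\ge\sum_\tau E\Big[\prod_i\Psi_i(\pi\tau)-\prod_i\Psi_i(\pi)\Big]=0 .$$
At $t=0$ we have $\Psi_i=\Phi_i$, and $\Psi_i\to(E\Phi_i^2)^{1/2}$ as $t\to\infty$. □

**Proof of Lemma 4.1:** Implied constants depend only on $K$.

Let $1\le k\le n$. Place $X_1,\dots,X_k$ in distinct blocks of size $m=\lfloor n/k\rfloor\ge n/(2k)$, with any remaining points in one further block. For bounded complex functions $f_1,\dots,f_k$, conditional independence gives
$$E\prod_{i\le k}f_i(X_i)=E\prod_{i\le k}E[f_i(X_i)\mid\mathcal G].$$
The $i$th factor on the right is a function of the $i$th block. Lemmas 2.3 and 2.1(b) yield
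$$\Big|E\prod_{i\le k}f_i(X_i)\Big|\le\prod_{i\le k}\|f_i\|_{(k)},\tag{10}$$
where
$$\|f\|_{(k)}^2=|Ef|^2+\frac{2k}n\|f^{1,0}\|^2+\Big(\frac{2k}n\Big)^2\|f\|^2 .$$

Let $\mu=Ew$, and let $L_j(u_j)=w_{ja}$ for $u_j\in I_a$. Define $w'$ by
$$1+w'=(1+\mu)\prod_j(1+L_j).$$
Every slab contains one point, so with probability one
$$\prod_i\big(1+w'(X_i)\big)=(1+\mu)^n\prod_{j,a}(1+w_{ja}).\tag{11}$$

We have $Ew'=\mu$ and $(w')^{1,0}=(1+\mu)w^{1,0}$. Since $\sum_j\|L_j\|^2\le K/n$,
$$\|w'-\mu\|^2\le|1+\mu|^2\big(e^{K/n}-1\big)=O(1/n).$$
The difference $w-w'$ thus has mean zero and norm $O(n^{-1/2})$. Its $(1,0)$ component is $-\mu w^{1,0}$, of norm $O(n^{-3/2})$. It follows that
$$\|w\|_{(k)},\ \|w'\|_{(k)}=O\big(\sqrt k/n\big),\qquad\|w-w'\|_{(k)}=O\big(kn^{-3/2}\big).$$

By exchangeability,
$$E\prod_{i\le n}\big(1+w(X_i)\big)=\sum_{k=0}^n\binom nkE\prod_{i\le k}w(X_i),$$
and likewise for $w'$. In the $k$th term, replace $w$ by $w'$ one factor at a time and apply (10). For some $C_1$ depending only on $K$, the two expectations differ by at most
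$$\sum_{k\ge1}\frac{n^k}{k!}\,k\Big(\frac{C_1\sqrt k}n\Big)^{k-1}\frac{C_1k}{n^{3/2}}=\frac1{\sqrt n}\sum_{k\ge1}\frac{C_1^k\,k^{(k+3)/2}}{k!}=O(n^{-1/2}).$$

It remains to replace $(1+\mu)^n$ by $e^{n\mu}$ in (11). These differ by $O(1/n)$. The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ and (1) give $\big|\prod_{j,a}(1+w_{ja})\big|\le e^{K/2}$, which completes the proof. □
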